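# EXACT CONDITIONS FOR THE BOUNDED CONVERGENCE OF CONVEX COMPOSED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a tight convergence for cone-convex mappings with closed epigraphs between Banach spaces. It is necessary and sufficient for the compositions with nondecreasing closed convex functions to converge in the bounded (Attouch-Wets) sense, uniformly over uniformly qualified outer functions, and it can be tested on positive linear forms. For a finite dimensional target it is also necessary and sufficient without the uniformity. For normal cones and lower semicontinuous inner limits, we determine the outer functions for which convergence of the epigraphs and the usual qualification condition are enough; the rate is then linear. For lower semicontinuous convex mappings from $\mathbb R^d$ to $\mathbb R^m$ with the componentwise order, we find all pairs with proper composition at which the composition operation is continuous.

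**Résumé.** Nous introduisons, dans les espaces de Banach, une convergence des applications convexes d'épigraphe fermé qui caractérise la convergence d'Attouch-Wets des composées, uniformément par rapport aux fonctions extérieures convexes, fermées, croissantes et uniformément qualifiées. En dimension finie, pour l'ordre usuel et des données semi-continues inférieurement de composée propre, nous déterminons les points de continuité de la composition.

## INTRODUCTION.

Let $X$ and $Y$ be Banach spaces, with $Y$ preordered by a closed convex cone $Y_+$. Consider convex mappings $h_n,h:X\to Y\cup\{+\infty\}$ and nondecreasing convex functions $g_n,g$ on $Y$, and suppose that the epigraphs of $h_n$ and $g_n$ converge boundedly to those of $h$ and $g$. Laghdir, Benabbou and Benkenza [8] proved that $g_n\circ h_n$ converges boundedly to $g\circ h$ under a qualification condition, provided that $h$ and the $h_n$ are uniformly bounded on the bounded parts of their domains. This boundedness excludes barriers such as $-\log x$ and penalties such as $n\max(x,0)$. Yet it cannot simply be deleted. Our purpose is to find what has to replace it.

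The main result, Theorem 2.6, identifies the convergence of $(h_n)$ that is equivalent to the uniform version of the conclusion of [8], and to that conclusion itself for all qualified outer functions when $\dim Y<\infty$. Section 3 characterizes, for normal cones and lower semicontinuous $h$, the functions $g$ for which no replacement is needed. Section 4 treats normal cones and domains with nonempty interior. There the exact replacement is the convergence of the domains, together with the boundedness of $h$ on bounded sets that stay away from the boundary. Section 5 describes the points of continuity of $(g,h)\mapsto g\circ h$ for $X=\mathbb R^d$, $Y_+=\mathbb R^m_+$ and lower semicontinuous $h$.

## 1. PRELIMINARIES AND KNOWN RESULTS.

The spaces $X,Y$ are real Banach spaces and products carry the max norm. The open unit ball of any of these spaces is written $\mathbb B$. For two sets $A,C$ and $\rho>0$, put

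$$e_\rho(A,C):=\sup_{a\in A\cap\rho\mathbb B}d(a,C),\qquad d_\rho(A,C):=\max\big(e_\rho(A,C),e_\rho(C,A)\big),$$

with $\sup\emptyset=0$ and $d(a,\emptyset)=+\infty$. We write $A_n\xrightarrow{b}A$ if $d_\rho(A_n,A)\to0$ for every $\rho$; the sets need not be closed. See [2] for this convergence. The definition gives

$$e_\rho(A,C)\le e_\rho(A,A')+e_{\rho+1}(A',C)\quad\text{whenever } e_\rho(A,A')<1. \tag{1.1}$$

The closed convex cone $Y_+$ defines the preorder $y\le z\iff z-y\in Y_+$, and $Y_+^*$ denotes the set of continuous linear forms that are nonnegative on $Y_+$. The cone is *normal* if there is $c>0$ such that $0\le y\le z$ implies $\|y\|\le c\|z\|$. Normality is assumed only where stated.

Let $\mathcal G$ be the set of proper, convex, lower semicontinuous, nondecreasing functions $g:Y\to\mathbb R\cup\{+\infty\}$. Let $\mathcal H$ be the set of mappings $h:X\to Y\cup\{+\infty\}$ whose epigraph

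$$\operatorname{Epi}h:=\{(x,y)\in X\times Y: h(x)\le y\}$$

is nonempty, closed and convex. We put $\operatorname{dom}h:=h^{-1}(Y)$ and $\operatorname{Im}h:=h(\operatorname{dom}h)$. For functions and mappings, $e_\rho$, $d_\rho$ and $\xrightarrow{b}$ refer to the epigraphs. **Throughout, $g,g',g_n,g_n'$ belong to $\mathcal G$ and $h,h',h_n$ belong to $\mathcal H$.**

The convex function $g\circ h$ is taken to be $+\infty$ outside $\operatorname{dom}h$. In particular $0\circ h$ is the indicator function of $\operatorname{dom}h$. The qualification condition is

$$(CQ):\qquad Y=\mathbb R_+[\operatorname{dom}g-\operatorname{Im}h].$$

The mapping $h$ is *sequentially lower semicontinuous* (S-l.s.c.) if, whenever $x_n\to x$ and $b\in Y$ satisfies $b\le h(x)$, there are $b_n\to b$ with $b_n\le h(x_n)$. The result to be improved is the following one, with its original labels.

**Theorem 1.1.** [8, Theorem 2.6] *Let $h,h_n$ be S-l.s.c. and let the compositions be proper. Assume $g_n\xrightarrow{b}g$, $h_n\xrightarrow{b}h$, $(CQ)$ and*

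- *(ii) for each $\rho$, the set $h(\operatorname{dom}h\cap\rho\mathbb B)$ is bounded;*
- *(iii) for each $\rho$, the sets $h_n(\operatorname{dom}h_n\cap\rho\mathbb B)$ lie in a common ball for $n$ large.*

*Then $g_n\circ h_n\xrightarrow{b}g\circ h$.*

**Remark 1.2.** The paper [8] is set in normed spaces, but its proof uses the sum theorem of Penot and Zălinescu [10] for Banach spaces. It also gives $g\circ h$ the value $\sup g$ outside $\operatorname{dom}h$, which differs from our convention only for constant $g$. Ours is the convention that its proof requires, as one sees from $g_n(y)=y/n$ and $h_n=h$ the indicator function of $[0,1]$.

Sufficient conditions for the bounded convergence of sums, linear images and marginal functions are given in [1, 3, 10, 11]. Variational convergence of compositions is studied in [5, 6, 9, 16], and estimates of $d_\rho$ for compositions under Lipschitz assumptions appear in [15, Section 4.2]. We know of no earlier version of the characterizations proved below.

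Several of our tools are classical. Lemmas 1.3, 2.3 and 2.4 are forms of Rådström's cancellation argument and of the proof of the Robinson-Ursescu theorem [12]. Tightness is modelled on the criterion for the convergence of infima in [14, Theorem 7.31]. Scalarization is a standard way to study continuity of convex mappings; see [7].

**Lemma 1.3.** *Let $P$ be a continuous linear operator between Banach spaces, $S$ a closed bounded convex set and $0<\eta<\delta$. If $v+\delta\mathbb B\subset P(S)+\eta\mathbb B$, then $v+(\delta-\eta)\mathbb B\subset P(S)$.*

*Proof.* Put $\theta=\eta/\delta$ and let $u_0\in\delta\mathbb B$. Choose inductively $s_i\in S$ and $u_{i+1}\in\delta\mathbb B$ with $v+u_i=Ps_i+\theta u_{i+1}$. Multiplying by $(1-\theta)\theta^i$ and summing gives $v+(1-\theta)u_0=Ps$, where $s=\sum_{i\ge0}(1-\theta)\theta^is_i\in S$. □

We call $h$ *minorized* if for every $\rho$ there is $L$ with $h(\operatorname{dom}h\cap\rho\mathbb B)\subset Y_++L\mathbb B$.

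**Lemma 1.4.** *Suppose that $\|h(x_0)\|<L$ and that $h(w)\in Y_++L\mathbb B$ for $w\in\operatorname{dom}h\cap(x_0+s\mathbb B)$. If $x\in\operatorname{dom}h$, $t\in\,]0,1]$ and $t\|x-x_0\|<s$, then $h(x)\in Y_++(2L/t)\mathbb B$. In particular, every S-l.s.c. element of $\mathcal H$ is minorized.*

*Proof.* Convexity gives $t\,h(x)\ge h(x_0+t(x-x_0))-(1-t)h(x_0)$, which proves the first assertion. If $h$ is S-l.s.c. and $x_0\in\operatorname{dom}h$, then $h(w)\in h(x_0)+Y_++\mathbb B$ for all $w\in\operatorname{dom}h$ near $x_0$, so the first assertion applies. □

## 2. TIGHT CONVERGENCE AND CONVEX COMPOSED FUNCTIONS.

The next definition allows $h(x)$ to be large, as long as it approximately dominates a bounded point of the other epigraph.

**Definition 2.1.** For $\rho,R>0$, let $\tau_{\rho,R}(h,h')\in[0,+\infty]$ be the infimum of the $\varepsilon>0$ with the following property: for each $x\in\operatorname{dom}h\cap\rho\mathbb B$ there are

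$$x'\in x+\varepsilon\mathbb B,\quad y'\in R\mathbb B,\quad u\in\varepsilon\mathbb B\quad\text{with}\quad h'(x')\le y'\le h(x)+u. \tag{2.1}$$

Put $\Delta_{\rho,R}(h,h'):=\max(\tau_{\rho,R}(h,h'),\tau_{\rho,R}(h',h))$, which is nonincreasing in $R$. We say that $(h_n)$ *converges tightly* to $h$ if

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \Delta_{\rho,R}(h_n,h)=0\qquad\text{for every }\rho>0.$$

If $h(x)\le y$ and (2.1) holds, then $(x',y+u)\in\operatorname{Epi}h'$. Thus $d_\rho\le\Delta_{\rho,R}$, and tight convergence implies b-convergence. Conversely, b-convergence together with (ii) and (iii) implies tight convergence: approximate the bounded points $(x,h(x))$ and $(x,h_n(x))$ by points of the other epigraph.

**Definition 2.2.** Let $0<\delta\le1$ and $M>0$. The pair $(g,h)$ is *$(\delta,M)$-qualified* if for each $u\in\delta\mathbb B$ there is $(x,y)\in\operatorname{Epi}h$ with $\|(x,y)\|\le M$ and $g(y+u)\le M$.

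**Lemma 2.3.** *(1) If $(CQ)$ holds, then $(g,h)$ is $(\delta,M)$-qualified for some $\delta,M$. In particular $g\circ h$ is proper.*

*(2) If $(g,h)$ is $(\delta,M)$-qualified, $d_{M+2}(g,g')<\delta/4$ and $d_{M+2}(h,h')<\delta/4$, then $(g',h')$ is $(\delta/2,M+1)$-qualified.*

*Proof.* (1) Let $A_j$ be the image under $(x,y,u)\mapsto u$ of the closed bounded convex set

$$\{(x,y,u): (x,y)\in\operatorname{Epi}h,\ \|(x,y,u)\|\le j,\ g(y+u)\le j\}.$$

The $A_j$ increase, and their union is convex and contains $\operatorname{dom}g-\operatorname{Im}h$. By $(CQ)$ this union contains $0$ and is absorbing, so $Y=\bigcup_j jA_j$. By Baire's theorem some $\overline{A_j}$ has an interior point $v$. Since $-\lambda v\in A_i$ for some $\lambda>0$ and $i\ge j$, the origin is interior to $\overline{A_i}$. By Lemma 1.3 it is interior to $A_i$.

(2) Given $u\in\delta\mathbb B$, take $(x,y)$ as in Definition 2.2. Choose $(x',y')\in\operatorname{Epi}h'$ and $(z',r')\in\operatorname{Epi}g'$ at distance less than $\delta/4$ from $(x,y)$ and $(y+u,M)$ respectively. Then $u':=z'-y'$ satisfies $\|u'-u\|<\delta/2$, and $(x',y',u')$ belongs to the closed bounded convex set

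$$\{(x',y',u'):(x',y')\in\operatorname{Epi}h',\ \|(x',y')\|\le M+1,\ \|u'\|\le2,\ g'(y'+u')\le M+1\}.$$

By Lemma 1.3, the projection of this set on the last factor contains $(\delta/2)\mathbb B$. □

**Lemma 2.4.** *Let $(g,h)$ be $(\delta,M)$-qualified, $(x,y)\in\operatorname{Epi}h$, $(z,r)\in\operatorname{Epi}g$ and $\|y-z\|<\eta$. Put $t=\eta/(\eta+\delta)$. There is $(\bar x,\bar y)\in\operatorname{Epi}h$ of norm at most $M$ such that*

$$(x',y',r'):=(1-t)(x,y,r)+t(\bar x,\bar y,M)$$

*satisfies $h(x')\le y'$ and $g(y')\le r'$. Moreover $\|(x',r')-(x,r)\|\le(M+\|(x,r)\|)\,\eta/\delta$.*

*Proof.* Take the point $(\bar x,\bar y)$ associated with $u=(\delta/\eta)(y-z)$. Then $y'=(1-t)z+t(\bar y+u)$, and both inequalities follow from convexity. The estimate follows from $t\le\eta/\delta$. □

The estimate does not involve $\|y\|$, and for this reason the constant in the next lemma does not depend on $R$. Define

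$$\Gamma_R(g,h):=\{(x,r): h(x)\le y\text{ and }g(y)\le r\text{ for some }y\in R\mathbb B\}.$$

These sets increase with $R$. Since $g$ is nondecreasing, their union is $\operatorname{Epi}(g\circ h)$.

**Lemma 2.5.** *Let $(g',h')$ be $(\delta,M)$-qualified, $R\ge\max(\rho,M)$ and $\kappa=1+(\rho+M+1)/\delta$. Each of the following inequalities holds when its bracket is less than $1$:*

$$e_\rho\big(\Gamma_R(g,h),\Gamma_{R+1}(g',h')\big)\le\kappa\,[\,e_R(h,h')+e_R(g,g')\,], \tag{2.2}$$

$$e_\rho(g\circ h,\,g'\circ h')\le\kappa\,[\,\tau_{\rho,R}(h,h')+e_{R+1}(g,g')\,]. \tag{2.3}$$

*Proof.* Let $\eta_1,\eta_2$ exceed the two terms of the bracket, with $\eta:=\eta_1+\eta_2<1$.

For (2.2), let $(x,r)\in\Gamma_R(g,h)\cap\rho\mathbb B$, with associated $y\in R\mathbb B$. Choose $(x_1,y_1)\in\operatorname{Epi}h'$ at distance less than $\eta_1$ from $(x,y)$, and $(z_1,r_1)\in\operatorname{Epi}g'$ at distance less than $\eta_2$ from $(y,r)$.

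For (2.3), let $(x,r)\in\operatorname{Epi}(g\circ h)\cap\rho\mathbb B$. Choose $x_1\in x+\eta_1\mathbb B$, $y_1\in R\mathbb B$ and $u\in\eta_1\mathbb B$ with $h'(x_1)\le y_1\le h(x)+u$. By monotonicity, $(y_1-u,r)\in\operatorname{Epi}g\cap(R+1)\mathbb B$. Choose $(z_1,r_1)\in\operatorname{Epi}g'$ at distance less than $\eta_2$ from this point.

In both cases $\|y_1-z_1\|<\eta$, $\|(x_1,r_1)-(x,r)\|<\eta$ and $\|y_1\|<R+1$. Lemma 2.4 then gives a point of $\Gamma_{R+1}(g',h')$ within $\kappa\eta$ of $(x,r)$. □

Our main theorem shows that tight convergence is exactly what composition requires.

**Theorem 2.6.** *For $h,h_n\in\mathcal H$ the following assertions are equivalent.*

- *(a) $(h_n)$ converges tightly to $h$.*
- *(b) $d_\rho(g_n\circ h_n,\,g_n'\circ h)\to0$ for all $\rho$, whenever $d_\rho(g_n,g_n')\to0$ for all $\rho$ and the pairs $(g_n',h)$ are $(\delta,M)$-qualified with $\delta,M$ independent of $n$.*
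- *(c) $d_\rho(y_n^*\circ h_n,\,z_n^*\circ h)\to0$ for all $\rho$, whenever $(y_n^*)$ and $(z_n^*)$ are bounded sequences in $Y_+^*$ with $\|y_n^*-z_n^*\|\to0$.*

*They imply*

- *(d) $g_n\circ h_n\xrightarrow{b}g\circ h$, whenever $g_n\xrightarrow{b}g$ and $(g,h)$ satisfies $(CQ)$;*
- *(e) $y_n^*\circ h_n\xrightarrow{b}y^*\circ h$, whenever $y_n^*\in Y_+^*$ and $\|y_n^*-y^*\|\to0$.*

*If $\dim Y<\infty$, all five assertions are equivalent.*

*Proof.* **(a)⇒(b).** We have $h_n\xrightarrow{b}h$. By Lemma 2.3(2), both $(g_n,h_n)$ and $(g_n',h)$ are $(\delta/2,M+1)$-qualified for $n$ large. Fix $\rho$. For each sufficiently large $R$, and then for $n$ large, (2.3) applied in both directions gives

$$d_\rho(g_n\circ h_n,\,g_n'\circ h)\le\Big(1+\frac{2(\rho+M+2)}{\delta}\Big)\big[\Delta_{\rho,R}(h_n,h)+d_{R+1}(g_n,g_n')\big].$$

Let $n\to\infty$ and then $R\to\infty$.

**(b)⇒(c), and (b)⇒(d)⇒(e).** Elements of $Y_+^*$ belong to $\mathcal G$, and $d_\rho(y^*,z^*)\le\rho\|y^*-z^*\|$. For a bounded sequence $(z_n^*)$, any fixed point of $\operatorname{Epi}h$ shows that the pairs $(z_n^*,h)$ are $(1,M)$-qualified for a single $M$. This gives (b)⇒(c) and (d)⇒(e). For (b)⇒(d), take $g_n'=g$ and use Lemma 2.3(1).

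**(c)⇒(a).** Suppose that (a) fails. Then there are $\rho,\varepsilon>0$ and $n_1<n_2<\cdots$ with $\Delta_{\rho,j}(h_{n_j},h)>\varepsilon$. So for each $j$ there are an ordering $(k_j,k_j')$ of the two mappings $h_{n_j},h$ and a point $x_j\in\operatorname{dom}k_j\cap\rho\mathbb B$ at which (2.1), written for $(k_j,k_j')$ and $R=j$, has no solution.

We claim that there are $y_j^*,z_j^*\in Y_+^*$ with $\|y_j^*\|\le1/\varepsilon$, $\|z_j^*-y_j^*\|\le1/j$ and

$$z_j^*\circ k_j'\ge r_j+1\ \text{ on } x_j+\varepsilon\mathbb B,\qquad\text{where } r_j:=\langle y_j^*,k_j(x_j)\rangle. \tag{2.4}$$

Let $V:=\{y\in Y:k_j'(x)\le y\text{ for some }x\in x_j+\varepsilon\mathbb B\}$. This set is convex and $V+Y_+=V$. If $V$ is empty, take $y_j^*=z_j^*=0$.

Otherwise, by the choice of $x_j$, the nonempty convex set $\{(y+p,y):y\in V,\ p\in Y_+\}$ does not meet the open convex set $(k_j(x_j)+\varepsilon\mathbb B)\times j\mathbb B$. The Hahn-Banach theorem gives $(y^*,w^*)\neq(0,0)$ such that

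$$\langle y^*,y+p\rangle+\langle w^*,y\rangle\ \ge\ \langle y^*,k_j(x_j)\rangle+\varepsilon\|y^*\|+j\|w^*\|\qquad(y\in V,\ p\in Y_+).$$

Normalize so that $\varepsilon\|y^*\|+j\|w^*\|=1$. Varying $p$ shows that $y^*\in Y_+^*$, and $V+Y_+=V$ shows that $y^*+w^*\in Y_+^*$. The claim holds with $y_j^*=y^*$ and $z_j^*=y^*+w^*$.

After passing to a subsequence, $(r_j)$ is bounded or tends to $+\infty$ or to $-\infty$.

- If $r_j\to+\infty$, replace $(y_j^*,z_j^*)$ by $(0,z_j^*/r_j)$. Then (2.4) holds with $0$ in place of $r_j$.
- If $r_j\to-\infty$, replace $(y_j^*,z_j^*)$ by $(y_j^*/|r_j|,0)$. Then (2.4) holds with $-1$ in place of $r_j$.

In every case we obtain (2.4) with $(r_j)$, $(y_j^*)$, $(z_j^*)$ bounded and $\|y_j^*-z_j^*\|\to0$. The points $(x_j,r_j)\in\operatorname{Epi}(y_j^*\circ k_j)$ are bounded, and their distance to $\operatorname{Epi}(z_j^*\circ k_j')$ is at least $\min(\varepsilon,1)$. Place the two forms at the index $n_j$ in the appropriate order, and use zero forms at the other indices. The resulting sequences contradict (c).

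**(e)⇒(c) when $\dim Y<\infty$.** Assertion (e) also holds along subsequences, since the missing terms can be taken equal to $y^*$.

We first show that $z_j^*\to y^*$ in $Y_+^*$ implies $z_j^*\circ h\xrightarrow{b}y^*\circ h$. By (e) for constant sequences, there are $m_1<m_2<\cdots$ with $d_j(z_j^*\circ h_{m_j},z_j^*\circ h)<1/j$. By (e) again, $z_j^*\circ h_{m_j}\xrightarrow{b}y^*\circ h$. Now use (1.1).

Let $(y_n^*)$ and $(z_n^*)$ be as in (c). Every subsequence has a further subsequence along which both converge to the same $y^*$. Along it, $y_n^*\circ h_n$ and $z_n^*\circ h$ both b-converge to $y^*\circ h$. Thus (c) follows from (1.1). □

There is also a criterion for a single sequence of outer functions. Assume that $g_n\xrightarrow{b}g$, $h_n\xrightarrow{b}h$ and $(CQ)$ hold. Write $E_n,E$ for the epigraphs of $g_n\circ h_n$ and $g\circ h$, and put $\Gamma_R^n=\Gamma_R(g_n,h_n)$ and $\Gamma_R=\Gamma_R(g,h)$. By Lemma 2.3 and (2.2), for each $\rho$ there is $\kappa$ such that, for every large $R$ and then for $n$ large,

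$$\max\big(e_\rho(\Gamma_R^n,\Gamma_{R+1}),\,e_\rho(\Gamma_R,\Gamma^n_{R+1})\big)\le\kappa\,[d_R(h_n,h)+d_R(g_n,g)]. \tag{2.5}$$

In particular,

$$d(p,E_n)\to0\qquad\text{for every }p\in E. \tag{2.6}$$

Consider the following conditions, each required for all $\rho>0$:

$$(T):\ \lim_{R\to\infty}\limsup_{n\to\infty}e_\rho(E_n,\Gamma_R^n)=0,\qquad\qquad(T_0):\ \lim_{R\to\infty}e_\rho(E,\Gamma_R)=0.$$

**Proposition 2.7.** *Assume $g_n\xrightarrow{b}g$, $h_n\xrightarrow{b}h$ and $(CQ)$. Then $(T)$ holds if and only if $(T_0)$ holds and $g_n\circ h_n\xrightarrow{b}g\circ h$.*

*Proof.* Assume $(T)$, and fix $\rho>0$ and $\varepsilon\in\,]0,1[$. By (1.1) and (2.5), $\limsup_ne_\rho(E_n,\Gamma_{R+1})\le\varepsilon$ for $R$ large. Since $\Gamma_{R+1}\subset E$, it follows that $e_\rho(E_n,E)\to0$. By (2.6) it also follows that $e_\rho(E,\Gamma_{R+1})\le\varepsilon$, which gives $(T_0)$. Using (1.1) and (2.5) again, we get $\limsup_ne_\rho(E,\Gamma^n_{R+2})\le\varepsilon$. Hence $e_\rho(E,E_n)\to0$.

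Conversely, assume $(T_0)$ and the convergence. For $R$ large and then $n$ large, (1.1) gives

$$e_\rho(E_n,\Gamma_{R+1}^n)\le e_\rho(E_n,E)+e_{\rho+1}(E,\Gamma_R)+e_{\rho+2}(\Gamma_R,\Gamma_{R+1}^n),$$

and $(T)$ follows. □

**Corollary 2.8.** *Assume $g_n\xrightarrow{b}g$, $h_n\xrightarrow{b}h$ and $(CQ)$.*

*(1) Condition (iii) alone implies $g_n\circ h_n\xrightarrow{b}g\circ h$.*

*(2) If (ii) holds or $\dim X<\infty$, then $g_n\circ h_n\xrightarrow{b}g\circ h$ if and only if $(T)$ holds.*

*Proof.* Under (iii), $E_n\cap\rho\mathbb B\subset\Gamma^n_R$ for $R$ and $n$ large, so $(T)$ holds. In the same way (ii) implies $(T_0)$. If $\dim X<\infty$, then $E\cap\rho\mathbb B$ contains a finite $\varepsilon$-net of itself. This net lies in some $\Gamma_R$, so $(T_0)$ holds again. □

**Remark 2.9.** Condition $(CQ)$ cannot be weakened. If it fails, there are $u_n\to0$ outside $\operatorname{dom}g-\operatorname{Im}h$. Then $g_n:=g(\cdot+u_n)\xrightarrow{b}g$ while $g_n\circ h\equiv+\infty$. So $g_n\circ h$ does not b-converge to $g\circ h$ when the latter is proper.

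**Example 2.10.** In infinite dimension, (d) does not imply (a), even if $h_n\xrightarrow{b}h$. Take $X=\mathbb R$ and $Y=\ell^2$, with its usual cone and basis $(\mathbf e_i)$. Let $\operatorname{dom}h=\{0\}$ and $h(0)=0$. Let $h_n(x)=nx(n\mathbf e_1-\mathbf e_{n+1})$ on $\operatorname{dom}h_n=[0,1/n]$.

A point $(x,y)\in\operatorname{Epi}h_n\cap\rho\mathbb B$ satisfies $nx<\rho/n$ and $y+nx\,\mathbf e_{n+1}\ge0$. As $\operatorname{Epi}h\subset\operatorname{Epi}h_n$, we get $h_n\xrightarrow{b}h$. The inequality $0\le h_n(1/n)+u$ forces $\|u\|\ge1$, so (a) fails.

Now let $g_n\xrightarrow{b}g$ with $(CQ)$. By Lemma 2.3(1), $g$ is bounded above near $0$, so it has a subgradient $y^*$ at $0$. Since $E=\{0\}\times[g(0),+\infty[$, (2.6) gives $e_\rho(E,E_n)\to0$. If $(x_n,r_n)\in E_n$ is a bounded sequence, then $x_n\to0$ and $(-\mathbf e_{n+1},r_n)\in\operatorname{Epi}g_n$. Therefore $r_n\ge g(0)-\langle y^*,\mathbf e_{n+1}\rangle-o(1)=g(0)-o(1)$. Thus (d) holds.

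## 3. CONVERGENCE FOR COERCIVE OUTER FUNCTIONS.

We now fix $g$ and ask when (ii) and (iii) can be deleted with nothing in their place.

**Definition 3.1.** The function $g$ is *$Y_+$-coercive* if $[g\le\rho]\cap(Y_++\rho\mathbb B)$ is bounded for every $\rho>0$, where $[g\le\rho]$ denotes the sublevel set.

If $Y_+$ is normal, the indicator function of $-Y_+$ is a $Y_+$-coercive element of $\mathcal G$. So is the function $d(y,-Y_+)=\inf\{\|z\|:y\le z\}$.

The next lemma adapts the recession argument commonly used for images and marginal functions (compare [10] and [14, Chapter 4]). The point of Theorem 3.3 is that the resulting condition on $g$ is exact.

**Lemma 3.2.** *Let $g$ be $Y_+$-coercive, $h$ minorized, $g_n\xrightarrow{b}g$ and $h_n\xrightarrow{b}h$. For each $\rho$ there is $R$ such that, for $n$ large, $\|x\|<\rho$ and $(g_n\circ h_n)(x)\le\rho$ imply $\|h_n(x)\|<R$.*

*Proof.* There is $L\ge\rho$ such that, for $n$ large, we can pick $(a_n,b_n)\in\operatorname{Epi}h_n\cap L\mathbb B$ and $(c_n,r_n)\in\operatorname{Epi}g_n\cap L\mathbb B$. Choose $L_1$ with $h(\operatorname{dom}h\cap(L+1)\mathbb B)\subset Y_++L_1\mathbb B$. Let $L_2>0$ bound the norm on

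$$[g\le L+1]\cap\big(Y_++(L_1+2L+2)\mathbb B\big).$$

Put $R=L_2+2L+2$, and take $n$ so large that $d_{R+2L}(h_n,h)<1$ and $d_{R+2L}(g_n,g)<1$.

Suppose that $x$ satisfies the two conditions and $\|h_n(x)\|\ge R$. Choose $t\in\,]0,1]$ such that $y:=(1-t)b_n+th_n(x)$ has norm $R$. Put $w:=(1-t)a_n+tx$ and $z:=(1-t)c_n+th_n(x)$. Then $(w,y)\in\operatorname{Epi}h_n$, $(z,L)\in\operatorname{Epi}g_n$, $\|w\|<L$ and $\|y-z\|<2L$.

Take $(w',y')\in\operatorname{Epi}h$ and $(z',r')\in\operatorname{Epi}g$ at distance less than $1$ from these two points. We have $y'\in Y_++L_1\mathbb B$, $\|z'-y'\|<2L+2$ and $g(z')\le L+1$. Hence $\|z'\|\le L_2$, and $R=\|y\|<L_2+2L+1$, a contradiction. □

**Theorem 3.3.** *(1) Let $g$ be $Y_+$-coercive and let $h$ be minorized, for instance S-l.s.c. Assume $(CQ)$, $g_n\xrightarrow{b}g$ and $h_n\xrightarrow{b}h$. For each $\rho$ there are $\kappa,R$ such that, for $n$ large,*

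$$d_\rho(g_n\circ h_n,\,g\circ h)\le\kappa\,[d_R(h_n,h)+d_R(g_n,g)].$$

*(2) Let $Y_+$ be normal and suppose that $g$ is not $Y_+$-coercive. On $X=Y\times\mathbb R$ there are S-l.s.c. mappings $h_n\xrightarrow{b}h$, satisfying $(CQ)$ and (ii), such that $g\circ h_n$ does not b-converge to $g\circ h$.*

*Proof.* (1) Apply Lemma 3.2 to $(g_n,h_n)$ and to the constant sequence $(g,h)$. It gives $E_n\cap\rho\mathbb B\subset\Gamma_R^n$ and $E\cap\rho\mathbb B\subset\Gamma_R$ for $R$ and $n$ large. Conclude by (2.5).

(2) There are $\rho>0$, $b_n\in\rho\mathbb B$ and $p_n\in Y_+$ with $g(b_n+p_n)\le\rho$ and $\|p_n\|\to\infty$. Put $h_n(y,t)=y+\max(t,0)\,p_n$. Put $h(y,t)=y$ for $t\le0$ and $h(y,t)=+\infty$ for $t>0$. These mappings are S-l.s.c. elements of $\mathcal H$, and (ii) holds. Condition $(CQ)$ holds because $\operatorname{Im}h=Y$.

We have $\operatorname{Epi}h\subset\operatorname{Epi}h_n$. If $(y,t,z)\in\operatorname{Epi}h_n\cap\sigma\mathbb B$ and $t>0$, then $0\le tp_n\le z-y$. So $(y,0,z)\in\operatorname{Epi}h$, and $t\le2c\sigma/\|p_n\|$ by normality. Thus $h_n\xrightarrow{b}h$. However, the bounded points $(b_n,1,\rho)\in\operatorname{Epi}(g\circ h_n)$ are at distance at least $1$ from $\operatorname{Epi}(g\circ h)$. □

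## 4. CONVERGENCE OF THE DOMAINS.

In this section $Y_+$ is normal and $\operatorname{dom}h$ has nonempty interior. The conditions of Section 2 then take an explicit form. Put $D_{\rho,s}:=\{x\in\rho\mathbb B:x+s\mathbb B\subset\operatorname{dom}h\}$, and consider the following weakening of (ii):

$$(B):\qquad h(D_{\rho,s})\text{ is bounded for all }\rho,s>0.$$

We write $P$ for the projection of $X\times Y$ on $X$. For scalar results related to part (2) of the next lemma, see [4].

**Lemma 4.1.** *(1) Suppose that $d(h(\cdot),-Y_+)$ is bounded on each $D_{\rho,s}$. Then $h$ is minorized and $(B)$ holds. This is always the case if $\dim X<\infty$.*

*(2) If $(B)$ holds and $h_n\xrightarrow{b}h$, then for all $\rho,s$ there is $R$ with $h_n(D_{\rho,s})\subset R\mathbb B$ for $n$ large.*

*Proof.* (1) Near an interior point $x_0$ of $\operatorname{dom}h$ we have $h(w)\ge2h(x_0)-h(2x_0-w)$, and $h(2x_0-w)$ has a majorant of bounded norm. By Lemma 1.4, $h$ is minorized. On $D_{\rho,s}$ the values of $h$ therefore lie between elements of bounded norm, and normality gives $(B)$.

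If $\dim X<\infty$, the closure of $D_{\rho,s}$ is a compact subset of $\operatorname{int}\operatorname{dom}h$. It lies in the convex hull of finitely many points of $\operatorname{dom}h$, so the hypothesis follows from convexity.

(2) We may assume $s\le1$. Choose $L$ with $\|(w,h(w))\|<L$ on $D_{\rho+1,s/2}$, and let $S_n$ be the set of points of $\operatorname{Epi}h_n$ of norm at most $L+1$. If $d_L(h_n,h)<s/4$ and $x\in D_{\rho,s}$, then

$$x+\tfrac s2\mathbb B\subset D_{\rho+1,s/2}\subset P(S_n)+\tfrac s4\mathbb B.$$

Lemma 1.3 gives $x\in P(S_n)$, so $d(h_n(x),-Y_+)\le L+1$. By (1), $h$ is minorized. Now apply Lemma 3.2 with $g_n=g=d(\cdot,-Y_+)$. □

**Theorem 4.2.** *Let $Y_+$ be normal, $\operatorname{int}\operatorname{dom}h\ne\emptyset$ and $h_n\xrightarrow{b}h$.*

*(1) Assertions (a) and (d) of Theorem 2.6 are equivalent. They hold if and only if $(B)$ holds and $\operatorname{dom}h_n\xrightarrow{b}\operatorname{dom}h$.*

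*(2) Assume $(B)$, $(CQ)$ and $g_n\xrightarrow{b}g$. Then $g_n\circ h_n\xrightarrow{b}g\circ h$ if and only if*

$$e_\rho\big([g_n\circ h_n\le\rho],\operatorname{dom}h\big)\to0\qquad\text{for every }\rho>0. \tag{4.1}$$

*Proof.* Suppose that $x_0+2s\mathbb B\subset\operatorname{dom}h$, $\rho>\|x_0\|+s$ and $t\in\,]0,1[$. The convexity of $\operatorname{dom}h$ gives

$$\|x\|<\rho,\quad d(x,\operatorname{dom}h)<\tfrac{ts}2,\quad\|v-x_0\|<\tfrac s2\quad\Longrightarrow\quad(1-t)x+tv\in D_{\rho,ts}. \tag{4.2}$$

(1) Assume $(B)$ and the convergence of the domains, and fix $x_0,s,\rho$ as above. By Lemmas 4.1(2) and 1.4 there is $L$ such that, for $k=h$ and for $k=h_n$ with $n$ large,

$$\|k(x_0)\|<L,\qquad k(\operatorname{dom}k\cap\rho\mathbb B)\subset Y_++L\mathbb B.$$

Fix $t\in\,]0,1[$. Choose $R\ge\rho$ such that $h$ and, for $n$ large, $h_n$ map $D_{\rho,ts}$ into $R\mathbb B$. Take $n$ so large that also $d_R(h_n,h)<t$ and $d_\rho(\operatorname{dom}h_n,\operatorname{dom}h)<ts/2$.

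Let $(k,k')$ be either ordering of $h_n,h$, and let $x\in\operatorname{dom}k\cap\rho\mathbb B$. By (4.2), the point $w=(1-t)x+tx_0$ satisfies $\|(w,k(w))\|<R$. Choosing $b\in L\mathbb B$ with $b\le k(x)$, we have

$$k(w)\le(1-t)k(x)+tk(x_0)\le k(x)+t(k(x_0)-b).$$

Take $(x',y')\in\operatorname{Epi}k'$ at distance less than $t$ from $(w,k(w))$. Then $\|x'-x\|<(2\rho+1)t$, $\|y'\|<R+1$, and $y'\le k(x)+u$ for some $u$ with $\|u\|<(2L+1)t$. Hence $\Delta_{\rho,R+1}(h_n,h)\le(2\rho+2L+1)t$. Since $L$ does not depend on $t$, (a) holds, and (d) follows from Theorem 2.6.

Now assume (d). The choice $g_n=g=0$ gives $\operatorname{dom}h_n\xrightarrow{b}\operatorname{dom}h$. Let $S^R$ be the set of points of $\operatorname{Epi}h$ of norm at most $R$. We claim that for all $\rho>0$ and $\varepsilon\in\,]0,1[$ there is $R$ with

$$\operatorname{dom}h\cap\rho\mathbb B\subset P(S^R)+\varepsilon\mathbb B. \tag{4.3}$$

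Otherwise there are $x_j\in\operatorname{dom}h\cap\rho\mathbb B$ such that $x_j+\varepsilon\mathbb B$ does not meet $P(S^{j+1})$. Choose $n_1<n_2<\cdots$ with $d_j(h_{n_j},h)<\varepsilon/2$. For $j>\rho+1$, no point $(x,y)\in\operatorname{Epi}h_{n_j}$ can satisfy $\|x-x_j\|<\varepsilon/2$ and $\|y\|<j$.

Put $g_n=d(\cdot,-Y_+)/j$ for $n_j\le n<n_{j+1}$. Then $g_n\xrightarrow{b}0$, and $g_{n_j}\circ h_{n_j}\ge1$ on $x_j+(\varepsilon/2)\mathbb B$ for $j>\rho+1$. As $(x_j,0)\in\operatorname{Epi}(0\circ h)$, this contradicts (d). So (4.3) holds.

Given $\rho$ and $s\le1$, (4.3) provides $R$ such that $x+s\mathbb B\subset P(S^R)+(s/2)\mathbb B$ for all $x\in D_{\rho,s}$. By Lemma 1.3, $D_{\rho,s}\subset P(S^R)$. Lemma 4.1(1) now yields $(B)$.

(2) Condition (4.1) is necessary because $E\subset\operatorname{dom}h\times\mathbb R$.

For the converse, apply Lemma 2.4 to $(x,h(x))$ with $x\in\operatorname{int}\operatorname{dom}h$ and to any point of $\operatorname{Epi}g$. This gives $p_0=(x_0,r_0)\in E$ and $s>0$ with $x_0+2s\mathbb B\subset\operatorname{dom}h$. By (2.6) there are $p_n\in E_n$, for $n$ large, with $p_n\to p_0$.

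Fix $\rho>\|p_0\|+s$ and $t\in\,]0,1[$. For $n$ large and every $p\in E_n\cap\rho\mathbb B$, the point $q=(1-t)p+tp_n\in E_n$ has its first coordinate in $D_{\rho,ts}$, by (4.1) and (4.2). By Lemma 4.1(2), $q\in\Gamma^n_R$ for some $R$ independent of $n$ and $p$. Since $\|q-p\|\le2\rho t$, condition $(T)$ holds, and Proposition 2.7 applies. □

**Corollary 4.3.** *Let $Y_+$ be normal and $h_n\xrightarrow{b}h$.*

*(1) If $\dim X<\infty$ and $\operatorname{int}\operatorname{dom}h\ne\emptyset$, then (d) holds if and only if $\operatorname{dom}h_n\xrightarrow{b}\operatorname{dom}h$.*

*(2) If $\operatorname{dom}h=X$ and (ii) holds, then (iii) and (d) hold.*

*Proof.* For (1), combine Lemma 4.1(1) and Theorem 4.2(1). For (2), note that $D_{\rho,s}=\rho\mathbb B$, and use Lemma 4.1(2) and Corollary 2.8(1). □

## 5. CONTINUITY OF THE COMPOSITION IN FINITE DIMENSION.

Let $X=\mathbb R^d$, $Y=\mathbb R^m$ and $Y_+=\mathbb R^m_+$, and let $(\mathbf e_i)$ be the canonical basis of $Y$. An S-l.s.c. element of $\mathcal H$ is now a family $h=(h^1,\dots,h^m)$ of proper lower semicontinuous convex functions with a common domain $D$. When $\operatorname{int}D\neq\emptyset$, we use the classical smallest convex extensions

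$$\hat h^i(x):=\sup\{h^i(w)+\langle\xi,x-w\rangle: w\in\operatorname{int}D,\ \xi\in\partial h^i(w)\}.$$

These functions are proper, convex and lower semicontinuous. They agree with $h^i$ on $\operatorname{int}D$, and hence on $\overline D$, by taking limits along segments from an interior point.

We say that composition is *continuous at* $(g,h)$ if $g_n\circ h_n\xrightarrow{b}g\circ h$ for all $g_n\xrightarrow{b}g$ in $\mathcal G$ and all $h_n\xrightarrow{b}h$ in $\mathcal H$.

**Theorem 5.1.** *In this setting, let $h$ be S-l.s.c. and $g\circ h$ proper. Composition is continuous at $(g,h)$ if and only if $(CQ)$ holds together with at least one of the following conditions:*

- *(α) $g$ depends on each of its $m$ variables;*
- *(β) $\operatorname{int}D\ne\emptyset$ and, for every $x\notin\overline D$,*

$$\sup\{g(b): b\in\mathbb R^m,\ b_i\le\hat h^i(x)\text{ for all }i\}=+\infty.$$

*Proof.* **Sufficiency of (α).** By Theorem 3.3(1), it is enough to show that $g$ is $\mathbb R^m_+$-coercive. If it is not, some nonempty sublevel set of $g$ has a recession direction $p\in\mathbb R_+^m\setminus\{0\}$. Then $g(y+\lambda p)\le g(y)$ for all $y$ and all $\lambda\ge0$ [13, Theorems 8.6 and 8.7]. If $p_j>0$, monotonicity gives

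$$g(y)\le g(y+\lambda p_j\mathbf e_j)\le g(y+\lambda p)\le g(y).$$

So $g$ does not depend on its $j$-th variable, contrary to (α).

**Sufficiency of (β).** Let $g_n\xrightarrow{b}g$ and $h_n\xrightarrow{b}h$. We first show that

$$h_n(w_n)\to h(w)\qquad\text{whenever }w_n\to w\in\operatorname{int}D. \tag{5.1}$$

By Lemma 4.1, for $n$ large the convex functions $h_n^i$ are uniformly bounded near $w$, and so equi-Lipschitz near $w$. Since $(w,h(w))$ is a limit of points of $\operatorname{Epi}h_n$, we get $\limsup_nh_n^i(w_n)\le h^i(w)$. Moreover every cluster point of the bounded sequence $(w_n,h_n(w_n))$ lies in $\operatorname{Epi}h$. This proves (5.1).

By Lemma 4.1(1) and Theorem 4.2(2), it remains to check (4.1). If (4.1) fails, then along a subsequence there are $x_n\to x\notin\overline D$ with $(g_n\circ h_n)(x_n)\le\rho$. Let $w\in\operatorname{int}D$ and $\xi\in\partial h^i(w)$, and take $t\in\,]0,1[$ with $w+t(x-w)\in\operatorname{int}D$. By convexity, for $n$ large,

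$$h_n^i(x_n)\ge h_n^i(w)+\frac{h_n^i(w+t(x_n-w))-h_n^i(w)}{t}.$$

By (5.1), the right side has a limit that is at least $h^i(w)+\langle\xi,x-w\rangle$. Hence $\liminf_nh_n^i(x_n)\ge\hat h^i(x)$.

Let $b\in\mathbb R^m$ satisfy $b_i\le\hat h^i(x)$ for all $i$. The componentwise minimum $b^n$ of $b$ and $h_n(x_n)$ tends to $b$, and $g_n(b^n)\le\rho$. Therefore $g(b)\le\rho$, which contradicts (β).

**Necessity.** Condition $(CQ)$ is necessary by Remark 2.9. Suppose that (β) fails and that $g$ does not depend on its $j$-th variable. We construct S-l.s.c. mappings $h_n$ whose epigraphs decrease to $\operatorname{Epi}h$, and a point $\bar x\notin\overline D$ at which $g\circ h_n$ stays bounded above. Compactness then gives $h_n\xrightarrow{b}h$, while $g\circ h_n$ cannot b-converge to $g\circ h$.

If $\operatorname{int}D=\emptyset$, then $D$ lies in an affine hyperplane $H$. Let $\pi$ be the orthogonal projection on $H$, and put

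$$h_n(x)=h(\pi x)+n\,d(x,H)\,\mathbf e_j.$$

The epigraphs decrease to $\operatorname{Epi}h$, and $g\circ h_n=(g\circ h)\circ\pi$. Take any $\bar x\notin H$ with $\pi\bar x\in\operatorname{dom}(g\circ h)$.

If $\operatorname{int}D\ne\emptyset$, take $\bar x\notin\overline D$ at which the supremum in (β) is a finite number $\gamma$. Put $f^j=h^j$ and $f^i=\hat h^i$ for $i\neq j$, and let

$$h_n^i(x)=\inf_{w}\,\{f^i(w)+n\|x-w\|\}.$$

For $n$ large these functions are finite, convex and Lipschitz, and they increase to $f^i$. So the epigraphs of the $h_n$ decrease to $\{(x,y):f^i(x)\le y_i\text{ for all }i\}$. This set is $\operatorname{Epi}h$, because the $j$-th inequality forces $x\in D$. Finally, $h_n^i(\bar x)\le\hat h^i(\bar x)$ for $i\ne j$, and $g$ does not depend on its $j$-th variable. Hence $g(h_n(\bar x))\le\gamma$. □

**Example 5.2.** Let $d=1$, $m=2$, $D=[0,+\infty[$ and $g(y)=y_1$. Both $h(x)=(-\sqrt x,0)$ and $h(x)=(0,0)$, defined on $D$, satisfy $(CQ)$ and (ii). Composition is continuous at the first pair, since $\hat h^1=+\infty$ on $]-\infty,0[$. It is not continuous at the second, as the sequence $h_n(x)=(0,n\max(-x,0))$ shows.
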